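# Curvature and the evaluation complexity of metrically regular constrained generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract** De Oliveira, Ferreira and Silva proved that, under metric regularity, Newton's method with feasible inexact projections admits a quadratically convergent sequence for the problem $x\in C$, $f(x)+F(x)\ni0$. That sequence is selected with the help of the solution. Under the same hypotheses, we determine how many evaluations of $f:\mathbb R^n\to\mathbb R^m$ and $f'$ are needed to find a feasible point with residual $\varepsilon$, starting from a boundary point of $C$ close to an unknown solution. For $n\ge2$ and every closed convex $C$ with nonempty interior, the worst case is $\Theta(\varepsilon^{-(n-1)/2})$. Let $\kappa$ be the regularity constant and $L$ the Lipschitz constant of $f'$. Suppose that the boundary is of class $\mathcal C^2$, with $j$ principal curvatures below $\kappa L$ and none equal to it. Then the worst case is $\Theta(\varepsilon^{-j/2})$ when $F$ has convex graph, and $\Theta(\varepsilon^{-\min\{j,n-m\}/2})$ for $m<n$ equations, where a zero exponent stands for $\log(1/\varepsilon)$. The lower bounds also hold for randomized algorithms. For such equations, no deterministic selection of the Newton points always converges superlinearly, and one that always converges linearly exists exactly when $j=0$.

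**Keywords** Constrained generalized equations · Newton's method · Feasible inexact projection · Metric regularity · Principal curvatures · Lower complexity bounds

**Mathematics Subject Classification** 65K15 · 49M15 · 90C30 · 90C60

## 1 Introduction

Generalized equations place nonlinear equations, systems of inequalities and variational inequalities in one framework, and Newton's method has been a basic tool for them since the work of Robinson [13] and Josephy [9]. See [5] for a general account. This paper concerns the problem of finding $x\in\mathbb R^n$ such that

$$x\in C,\qquad f(x)+F(x)\ni0, \tag{1}$$

where $C$ is closed and convex, $f:\mathbb R^n\to\mathbb R^m$ has a Lipschitz continuous derivative, and $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph.

Extending the method of Gonçalves and Melo [8], de Oliveira, Ferreira and Silva [4] introduced the *Newton-InexP method* for (1); see also [3]. At $x_k\in C$, it selects a point $y_k$ satisfying

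$$f(x_k)+f'(x_k)(y_k-x_k)+F(y_k)\ni0. \tag{2}$$

It accepts $x_{k+1}=y_k$ if this point is feasible. Otherwise, it takes any $x_{k+1}\in C$ such that

$$\langle y_k-x_{k+1},z-x_{k+1}\rangle\le\theta_k\|y_k-x_k\|^2,\qquad\forall z\in C. \tag{3}$$

The main theorem of [4] assumes that the partial linearization of $f+F$ at a solution $x_*$ is metrically regular. It asserts that *some* sequence generated in this way converges to $x_*$, quadratically if $\theta_k\equiv0$. When (2) has many solutions, the proof picks one in a small ball centered at $x_*$. If $C=\mathbb R^n$, this causes no difficulty, because shortest Newton steps also converge quadratically to a solution. We ask how much of the theorem can be realized by an algorithm when a constraint is present.

We answer this question with matching upper and lower bounds on the number of evaluations of $f$ and $f'$. The order $\log\log(1/\varepsilon)$ suggested by quadratic convergence must be replaced by $\varepsilon^{-(n-1)/2}$. If $F$ has convex graph and $C$ has smooth boundary, the exponent depends on the shape of $C$. Each principal curvature below $\kappa L$ contributes $1/2$ to it, and each one above $\kappa L$ contributes nothing. For equations, the sum is capped at $(n-m)/2$. When all curvatures exceed $\kappa L$ and $F$ has convex graph, we also give an explicit choice of $y_k$ that makes the Newton-InexP method converge linearly for small tolerances.

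Earlier rates for constrained equations use further assumptions. Quadratic convergence is available when regularity is imposed on the whole system, constraint included [13,17], and projected Levenberg–Marquardt methods converge linearly under an error bound [2]. The comparison between curvature and $\kappa L$ underlies Polyak's convexity principle [12], whose midpoint argument we use, and linear rates for nonconvex minimization over strongly convex sets [1]. The closest analogue of our exponent that we know is Vavasis's upper bound for quadratic programs, which involves one factor $\varepsilon^{-1/2}$ for each negative eigenvalue [16]. Hidden bumps and nested intervals are classical devices for lower bounds [11,14]. Our count of cubes is of the kind used in branch and bound [6], and our choice of $y_k$ is a prox-linear step [10]. Recent lower bounds for other classes of systems and nondegenerate problems appear in [15,18]. To our knowledge, the complexity of (1) under the hypotheses of [4] has not been determined before.

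Section 2 collects notation and two auxiliary lemmas. Section 3 states and proves the main results. Section 4 computes the exponents for common constraint sets, and Sect. 5 contains final remarks.

## 2 Notation and auxiliary results

Norms are Euclidean. We write $B_\delta(x)$ and $B_\delta[x]$ for open and closed balls, and $d(x,D)$ for the distance from $x$ to $D$, with $d(x,\emptyset)=+\infty$. The partial linearization of $f+F$, its residual and the true residual are

$$L_{f+F}(z,x):=f(z)+f'(z)(x-z)+F(x),\quad R_z(x):=d(0,L_{f+F}(z,x)),\quad R(x):=R_x(x).$$

The function $R_z$ is lower semicontinuous, and it is convex if $F$ has convex graph. If $f'$ is $L$-Lipschitz, Taylor's formula gives

$$R(x)\le R_z(x)+\tfrac L2\|x-z\|^2,\qquad R_z(x)\le R(x)+\tfrac L2\|x-z\|^2. \tag{4}$$

Throughout, we fix positive constants $\kappa,L,a,b$, a closed convex set $C$, and a starting point $\bar x\in C$.

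**Definition 1** Given $r>0$, the pair $(f,F)$ is *admissible* if $f'$ is $L$-Lipschitz, $F$ has closed graph, and (1) has a solution $x_*\in B_r(\bar x)$ at which $H:=L_{f+F}(x_*,\cdot)$ is metrically regular for $0$ with constants $\kappa,a,b$. The last condition means that

$$d(x,H^{-1}(u))\le\kappa\,d(u,H(x)),\qquad\forall (x,u)\in B_a[x_*]\times B_b[0].$$

The following is the part of [4, Theorem 2] whose limits we study.

**Theorem 1** *Let $(f,F)$ be admissible with $r\le\min\{2/(3\kappa L),a,\sqrt{2b/(3L)}\}$. Then the Newton-InexP method with $x_0=\bar x$ and $\theta_k\equiv0$ admits a sequence converging to $x_*$ with $\|x_{k+1}-x_*\|\le\frac32\kappa L\|x_k-x_*\|^2$.*

We also use [4, Lemma 1], by which every step of the method satisfies

$$\|x_{k+1}-z\|\le\|y_k-z\|+\sqrt{2\theta_k}\,\|y_k-x_k\|,\qquad\forall z\in C. \tag{5}$$

The next lemma is a standard consequence of the Lyusternik–Graves iteration [5]. We prove it because we need its uniformity.

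**Lemma 1** *For each $\kappa_1>\kappa$ there is $\rho>0$, depending only on $\kappa,\kappa_1,L,a,b$, such that the following holds for every admissible pair and all $x,z\in B_\rho[x_*]$.*

*(i) If $R_z(x)\le\rho$, there is $y$ with $R_z(y)=0$ and $\|y-x\|\le\kappa_1R_z(x)$.*

*(ii) If $R(x)\le\rho$, Newton's method with shortest steps, started at $x$ and ignoring $C$, is well defined. Its iterates $x_k$ stay within distance $\kappa_1R(x)$ of $x$, converge to a zero of $f+F$, and satisfy $R(x_k)\le2^{1-2^k}R(x)$.*

*Proof* Fix $\kappa_0\in(\kappa,\kappa_1)$. We first prove (i) with $\kappa_0$ and a small radius $\rho_0$. Put

$$A(y):=f(x_*)+f'(x_*)(y-x_*)-f(z)-f'(z)(y-z).$$

Then $R_z(y)=d(A(y),H(y))$, $\|A'\|\le L\rho_0$ and $\|A(x_*)\|\le L\rho_0^2/2$. Let $y_0=x$, and let $y_{i+1}$ be a point of $H^{-1}(A(y_i))$ nearest to $y_i$. Metric regularity gives

$$\|y_1-y_0\|\le\kappa R_z(x),\qquad\|y_{i+1}-y_i\|\le\kappa L\rho_0\|y_i-y_{i-1}\|.$$

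For small $\rho_0$, induction shows that $\|y_i-x\|\le\kappa_0R_z(x)$, $y_i\in B_a[x_*]$ and $\|A(y_i)\|\le b$, which justifies every step. The limit $y$ satisfies $A(y)\in H(y)$, as required.

Now choose $\rho$ with $(1+\kappa_1)\rho\le\rho_0$ and $\lambda:=L\kappa_0^2\rho/2\le\min\{1/2,1-\kappa_0/\kappa_1\}$. By the first part and (4), a shortest step from $x_k$ has length at most $\kappa_0R(x_k)$, and $R(x_{k+1})\le L\kappa_0^2R(x_k)^2/2$. Inductively, $R(x_k)\le\lambda^{2^k-1}R(x)$ and the total length is at most $\kappa_0R(x)/(1-\lambda)\le\kappa_1R(x)$. The limit is a zero because the graph is closed. □

When $C$ has nonempty interior and $\partial C$ is of class $\mathcal C^2$ near $\bar x\in\partial C$, we denote its principal curvatures at $\bar x$ by $0\le\nu_1\le\dots\le\nu_{n-1}$. The signed distance $\sigma$ to $\partial C$, negative inside $C$, is then $\mathcal C^2$ near $\bar x$. Its Hessian at $\bar x$ has eigenvalues $\nu_i$ in the principal directions and $0$ in the normal direction [7, Sect. 14.6].

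**Lemma 2** *In this situation, let $0\le j<n-1$ and $0<\mu<\nu_{j+1}$. Let $\Pi$ be the orthogonal projection onto the first $j$ principal directions, and put $\beta:=\sigma+\nu_{j+1}\sigma^2/2$. Near $\bar x$, we have $C=\{\beta\le0\}$ and $\nabla^2\beta\succeq\mu I-\nu_{j+1}\Pi$. Moreover, for $x,x'\in C$ near $\bar x$,*

$$d\Big(\frac{x+x'}2,\partial C\Big)\ge\frac\mu8\|x-x'\|^2-\frac{\nu_{j+1}}8\|\Pi(x-x')\|^2. \tag{6}$$

*Proof* Near $\bar x$, the functions $\beta$ and $\sigma$ have the same sign. The eigenvalues of $\nabla^2\beta(\bar x)$ are $\nu_1,\dots,\nu_{n-1}$ and $\nu_{j+1}$. Hence $\nabla^2\beta(\bar x)+\nu_{j+1}\Pi\succeq\nu_{j+1}I$, and continuity gives the Hessian bound. Since $\beta(x),\beta(x')\le0$, this bound shows that $-\beta$ at the midpoint is at least the right side of (6). Finally, $-\sigma\ge-\beta$. □

## 3 Main results and their analysis

We first specify which algorithms are allowed.

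**Definition 2** An *algorithm* knows $C,\bar x,F,r,\kappa,L,a,b$ and the accuracy $\varepsilon$. It evaluates $f$ and $f'$ at adaptively chosen points of $\mathbb R^n$ and returns a point $x\in C$. It *succeeds* if $R(x)\le\varepsilon$. We denote by $N_{\rm all}(\varepsilon)$ the least number of evaluations with which a deterministic algorithm succeeds on all admissible pairs. The numbers $N_{\rm conv}(\varepsilon)$ and $N_{\rm eq}(\varepsilon)$ are defined likewise for pairs in which $F$ has convex graph and $F\equiv\{0\}$, respectively.

Only evaluations are counted. In particular, exact projections, subproblems involving $C$ and $F$, and memory are free. We write

$$E_0(\varepsilon):=\log(1/\varepsilon),\qquad E_p(\varepsilon):=\varepsilon^{-p/2}\quad(p\ge1).$$

Constants in asymptotic notation may depend on the fixed data, including $n$ and $r$, but not on $f$, $F$ or $\varepsilon$.

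**Theorem 2** *Let $n\ge2$, let $C$ have nonempty interior, and let $\bar x\in\partial C$. For every sufficiently small $r>0$, as $\varepsilon\to0$:*

*(i) $N_{\rm all}(\varepsilon)=\Theta(E_{n-1}(\varepsilon))$.*

*Assume in addition that $\partial C$ is of class $\mathcal C^2$ near $\bar x$ and that no $\nu_i$ equals $\kappa L$. Put $j:=\#\{i:\nu_i<\kappa L\}$. Then:*

*(ii) $N_{\rm conv}(\varepsilon)=\Theta(E_j(\varepsilon))$;*

*(iii) $N_{\rm eq}(\varepsilon)=\Theta(E_{\min\{j,n-m\}}(\varepsilon))$, provided $m<n$.*

*The upper bounds are attained using evaluations only in $C$. The lower bounds hold for every $r>0$, on problems with exactly one solution, and also for randomized algorithms that succeed with probability at least $1/2$.*

The second theorem concerns convergence on a single problem. A *feasible iterative method* is a deterministic procedure that evaluates $f,f'$ at points $x_0,x_1,\ldots\in C$, each determined by the known data and the preceding answers. A method that stops is regarded as repeating its last point. Every deterministic implementation of the Newton-InexP method is of this kind.

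**Theorem 3** *Let $n\ge2$, let $C$ have nonempty interior, and let $\partial C$ be of class $\mathcal C^2$ near $\bar x\in\partial C$. Put $q:=\kappa L/\nu_1\in(0,+\infty]$.*

*(i) Suppose that $q<1$, $\sqrt{2q/(1+q)}<\tau<1$ and $\sup_k\sqrt{2\theta_k}<(1-\tau)/(1+\tau)$. For sufficiently small $r$, let $y_k$ be chosen by the convex program (13) below. Then every admissible problem in which $F$ has convex graph has a solution $\hat x$ such that all resulting Newton-InexP sequences from $x_0=\bar x$ are well defined and satisfy*

$$\|x_{k+1}-\hat x\|\le\big[\tau+(1+\tau)\sqrt{2\theta_k}\big]\|x_k-\hat x\|. \tag{7}$$

*(ii) Let $m<n$ and $r>0$. For every feasible iterative method, there is an admissible problem with $F\equiv\{0\}$ and a unique solution $x_*$ on which the following holds.*

- *If $q\le1$, then $\|x_k-x_*\|\ge c\,(c_0q)^k$ for all $k$, where $c>0$ and $c_0>0$ is an absolute constant.*
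- *If $q>1$, then $\|f(x_k)\|\ge k^{-\alpha}$ for infinitely many $k$. Here $\alpha>2/\min\{j,n-m\}$ is prescribed in advance, and $j:=\#\{i:\nu_i<\kappa L\}$.*

**Remark 1** For small $r$, Theorem 1 applies to every problem used in these lower bounds. Thus a quadratically convergent Newton-InexP sequence exists on each of them. Nevertheless, no method converges R-superlinearly on all of them, and for $q>1$ none converges R-linearly on all of them. The proofs remain valid if each evaluation reveals the germ of $f$ at the chosen point, so higher derivatives do not help.

The upper bounds come from the following method. Its parameter $\kappa_1>\kappa$ will be fixed in Sect. 3.1.

---

**Subdivision method**

**Step 0.** Put $K:=C\cap B_r[\bar x]$ and $h:=2r$. Keep one closed cube of side $h$ containing $K$.

**Step 1.** Halve $h$, put $\delta:=nLh^2$, and split every kept cube into $2^n$ cubes. For each new cube $Q$ meeting $K$, evaluate $f,f'$ at a point $z\in Q\cap K$. Keep $Q$ only if some $x_Q\in Q\cap K$ satisfies $R_z(x_Q)\le\delta/2$, and call one such point its *witness*.

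**Step 2.** If $\delta\le\varepsilon$, return any witness.

**Step 3.** Look for a point $x$ of one of the following kinds:

(a) a witness with $B_{\kappa_1\delta}[x]\subset C$;

(b) if $F$ has convex graph, the midpoint of two witnesses $x_Q,x_{Q'}$ such that the closed ball about $x$ of radius $\kappa_1(\delta+L\|x_Q-x_{Q'}\|^2/8)$ lies in $C$.

If there is one, take shortest Newton steps from $x$ until the residual is at most $\varepsilon$, and return the last iterate. Otherwise, go to **Step 1**.

---

**Lemma 3** *For sufficiently small $r$, the subdivision method succeeds on every admissible pair and evaluates only in $C$. Suppose that, whenever Step 3 leads back to Step 1, all differences $\Delta$ of witnesses satisfy*

$$\|\Delta\|\le M(\|\Pi\Delta\|+h), \tag{8}$$

*where $M$ depends only on the fixed data and $\Pi$ is an orthogonal projection of rank $p$. Then the method uses $O(E_p(\varepsilon))$ evaluations.*

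*Proof* A cube of side $h$ has diameter $\sqrt n\,h$. By (4), the cubes containing $x_*$ are always kept, and every witness satisfies $R(x_Q)\le\delta$. This justifies Step 2.

Let $x$ be the midpoint of $x_Q$ and $x_{Q'}$. Taylor's formula gives

$$\big\|f(x)-\tfrac12\big(f(x_Q)+f(x_{Q'})\big)\big\|\le\tfrac L8\|x_Q-x_{Q'}\|^2.$$

If $F$ has convex graph, it follows that $R(x)\le\delta+L\|x_Q-x_{Q'}\|^2/8$. Thus, in both cases of Step 3, the ball about $x$ of radius $\kappa_1R(x)$ lies in $C$. Also $\|x-x_*\|\le2r$ and $R(x)\le(n+1)Lr^2$. For small $r$, Lemma 1(ii) shows that the Newton phase stays in $C$ and ends after $O(\log\log(1/\varepsilon))$ evaluations.

Now assume (8), and cover $\Pi(K)$ by $O(h^{-p})$ sets of diameter $h$. The witnesses projecting into one of these sets lie within $O(h)$ of each other, so they belong to $O(1)$ cubes. The next pass therefore needs $O(h^{-p})$ evaluations. Summing over the dyadic values of $h$, down to order $\sqrt\varepsilon$, gives $O(E_p(\varepsilon))$. □

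We turn to the lower bounds. Fix a smooth function $\chi:\mathbb R^p\to[0,1]$ equal to $1$ on $B_{1/2}[0]$ and vanishing outside $B_1[0]$. A *chain* is a sequence of balls $D_i=B_{h_i}[v_i]\subset\mathbb R^p$, $i\ge0$, with $v_0=0$ and $D_{i+1}\subset B_{h_i/2}[v_i]$. Its balls have a single common point $v_*$. Given a chain and $\omega>0$, define

$$\phi(v):=\omega\sum_{i\ge1}h_i^2\Big[1-\chi\Big(\frac{v-v_i}{h_i}\Big)\Big]. \tag{9}$$

The series converges in $\mathcal C^1$, and the Hessians of its terms are nonzero on disjoint sets. Hence $\nabla\phi$ is Lipschitz with constant $\omega\sup\|\nabla^2\chi\|$. The function $\phi$ is nonnegative and vanishes only at $v_*$. Outside $D_i$, it is at least $\omega h_i^2$, and it depends only on the radii and on $v_1,\dots,v_{i-1}$.

**Lemma 4** *Fix $p\ge1$ and $\omega,h_0,c>0$, and let $v$ denote the first $p$ coordinates of $x$. Suppose that $f_0$ and $F$ are such that, for every chain starting with $B_{h_0}[0]$, the function $f(x)=f_0(x)+\kappa^{-1}\phi(v)e_1$ forms an admissible pair with $F$ and satisfies $R(x)\ge c\,\phi(v)$ on $C$. Then:*

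*(i) a randomized algorithm that succeeds with probability at least $1/2$ on each of these problems needs $\Omega(\varepsilon^{-p/2})$ evaluations;*

*(ii) for every feasible iterative method and every $\alpha>2/p$, one of these problems has $R(x_k)\ge k^{-\alpha}$ for infinitely many $k$.*

*Proof* We may assume that algorithms are defined for arbitrary answers.

(i) Define $h$ by $c\omega h^2=2\varepsilon$. For small $\varepsilon$, the ball $B_{h_0/2}[0]$ contains $M=\Omega(h^{-p})$ disjoint closed balls of radius $h$. Choose $D_1$ uniformly among them, and continue with concentric balls whose radii are halved at each step. Outside $D_1$, the function $\phi$ is a constant independent of this choice, and $R>\varepsilon$ at feasible points.

Fix the random choices of an algorithm using at most $N$ evaluations, and run it with this constant in place of $\phi$. The $v$-components of its evaluation points and its output meet at most $N+1$ of the balls. Unless $D_1$ is among them, the true run is identical and fails. Hence $(N+1)/M\ge1/2$.

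(ii) There is $c_1>0$, depending on $p$, such that a ball of radius $h/2$ contains $N+2$ disjoint closed balls of radius $c_1hN^{-1/p}$, for every $N\ge1$. Put $h_i:=c_1h_{i-1}N_i^{-1/p}$, choosing the increasing integers $N_i$ so large that $c\omega h_i^2\ge N_i^{-\alpha}$. This fixes all the radii.

Given $v_1,\dots,v_{i-1}$, compute $x_0,\dots,x_{N_i}$ with every term of index $l\ge i$ in (9) replaced by the constant $\omega h_l^2$. Choose $D_i\subset B_{h_{i-1}/2}[v_{i-1}]$ missing their $v$-components. For the resulting chain, these points are the true iterates, and $R(x_{N_i})\ge N_i^{-\alpha}$. □

To apply this lemma to equations, we need zero sets that follow $\partial C$ from outside along its flat directions. Until Sect. 3.1, assume that $m<n$ and that $\partial C$ is $\mathcal C^2$ near $\bar x$. Put

$$j:=\#\{i:\nu_i<\kappa L\},\qquad p:=\min\{j,n-m\},\qquad p':=\max\{p,1\}.$$

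Use orthonormal coordinates centered at $\bar x$, formed by the principal directions in order and then the inner normal. Write

$$x=(v,w,z,t)\in\mathbb R^{p'}\times\mathbb R^{n-m-p'}\times\mathbb R^{m-1}\times\mathbb R.$$

The convex function $g(v,w,z):=\inf\{t:(v,w,z,t)\in C\}$ takes values in $[0,+\infty]$. It is $\mathcal C^2$ near $0$, vanishes there together with its gradient, and has Hessian $\operatorname{diag}(\nu_i)$ at $0$.

If the variable $w$ is present, its curvatures are at least $\kappa L>0$. By the implicit function theorem and convexity, the infimum

$$\hat g(v,z):=\inf_w g(v,w,z)$$

is attained, for $(v,z)$ near $0$, at a unique point $w(v,z)$ depending on $(v,z)$ in a $\mathcal C^1$ manner. Since $\nabla\hat g=\nabla_{(v,z)}g(v,w(v,z),z)$, the convex function $\hat g$ is $\mathcal C^2$ near $0$. If $w$ is absent, put $\hat g:=g$. In either case, $G(v):=\hat g(v,0)$ satisfies $\nabla^2G(0)=\operatorname{diag}(\nu_1,\dots,\nu_{p'})$.

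Let $\eta>0$ be small enough that these properties hold around $(v,0)$, and $\|\nabla_z\hat g(v,0)\|\le1$, whenever $\|v\|\le\eta$. Define

$$\underline G(v):=\max_{\|v'\|\le\eta}\{G(v')+\langle\nabla G(v'),v-v'\rangle\}.$$

This function is convex and nonnegative, and it equals $G$ on $B_\eta[0]$.

**Lemma 5** *Let $\gamma:\mathbb R^{p'}\to\mathbb R$ have a $\kappa L$-Lipschitz gradient. Suppose that $\gamma\le\underline G$, with equality at exactly one point $v_*$, and that $\|v_*\|$ is sufficiently small in terms of $r$ and $\eta$. Put*

$$f_\gamma(x):=\kappa^{-1}\big(t-\gamma(v),\,z\big).$$

*Then $(f_\gamma,\{0\})$ is admissible, (1) has exactly one solution, and*

$$\sqrt2\,\kappa\|f_\gamma(x)\|\ge\underline G(v)-\gamma(v),\qquad\forall x\in C. \tag{10}$$

*Proof* The derivative of $f_\gamma$ is $L$-Lipschitz. Its rows are orthogonal and have norm at least $1/\kappa$. Thus every linearization is globally metrically regular with constant $\kappa$.

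For $x\in C$, the subgradient inequalities for $\hat g$ at the points $(v',0)$ give $t\ge\hat g(v,z)\ge\underline G(v)-\|z\|$. Hence $(t-\gamma(v))+\|z\|\ge\underline G(v)-\gamma(v)$, which implies (10).

A solution must have $z=0$, $v=v_*$ and $t=G(v_*)$, and feasibility then forces $w=w(v_*,0)$. Conversely, this point is a solution, and it lies in $B_r(\bar x)$ when $v_*$ is small. □

**Lemma 6** *If $p\ge1$, the hypotheses of Lemma 4 hold for a family of problems with $F\equiv\{0\}$, each having exactly one solution.*

*Proof* Choose $\zeta>0$ with $\nu_p+3\zeta<\kappa L$, and set

$$T(v):=\tfrac12\langle\nabla^2G(0)v,v\rangle,\qquad S(v):=\chi(v/\eta)\,(G(v)-T(v)),$$

where $S:=0$ outside $B_\eta[0]$. Taylor's formula shows that $\sup\|\nabla^2S\|\to0$ as $\eta\to0$. Take $\eta$ so small that this supremum is at most $\zeta$. Then $T+S\le(\nu_p+\zeta)\|v\|^2/2$. Define

$$\gamma_0(v):=T(v)+S(v)-\tfrac12(\nu_p+2\zeta)\,d(v,B_{h_0}[0])^2.$$

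For small $h_0$, we have $\gamma_0\le0$ wherever $\|v\|\ge\eta/2$. On $B_{\eta/2}[0]$ we have $T+S=G$. Thus $\gamma_0\le\underline G$ everywhere, with equality on $B_{h_0}[0]$.

Half the squared distance to a convex set is convex and has a $1$-Lipschitz gradient. Since also $0\preceq\nabla^2T\preceq\nu_pI$, the gradient of $\gamma_0$ is Lipschitz with constant $\nu_p+3\zeta<\kappa L$. For small $\omega$ and $h_0$, Lemma 5 therefore applies to $\gamma=\gamma_0-\phi$ for every chain. Inequality (10) gives $R(x)\ge\phi(v)/(\sqrt2\kappa)$ on $C$. □

When $j=0$, the zero set can no longer follow the boundary. It can still conceal its point of contact at every scale.

**Lemma 7** *If $j=0$, the first assertion of Theorem 3(ii) holds. Moreover, a randomized algorithm needs $\Omega(\log(1/\varepsilon))$ evaluations to succeed with probability at least $1/2$ on all admissible problems with $F\equiv\{0\}$ and a unique solution.*

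*Proof* Here $v\in\mathbb R$ and $q=\kappa L/\nu_1\le1$. Take $\eta$ such that $\nu_1/2\le G''\le2\nu_1$ on $[-\eta,\eta]$, and take $h_0\le\eta$ small enough for Lemma 5. For a constant $c_0\le1/8$, consider the chains

$$h_{i+1}=c_0qh_i,\qquad v_{i+1}=v_i\pm2h_{i+1}.$$

The two possible intervals $D_{i+1}$ are disjoint and lie in $B_{h_i/2}[v_i]$. Let $l_i$ be the affine function tangent to $G$ at $v_i$, so that $l_0=0$. Put

$$\gamma(v):=\sum_{i\ge0}\chi\Big(\frac{v-v_i}{h_i}\Big)\big(l_{i+1}(v)-l_i(v)\big).$$

On $D_i$, the difference $l_{i+1}-l_i$ has slope at most $4\nu_1h_{i+1}$ and size at most $5\nu_1h_ih_{i+1}$ in absolute value. The second derivative of the $i$th term is therefore bounded by

$$(5\sup|\chi''|+8\sup|\chi'|)\,c_0\kappa L.$$

This is at most $\kappa L$ for a suitable absolute constant $c_0$. The series converges in $\mathcal C^1$, and these second derivatives are nonzero on disjoint sets. Hence $\gamma'$ is $\kappa L$-Lipschitz.

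On $D_i\setminus D_{i+1}$, the function $\gamma$ is a convex combination of $l_i$ and $l_{i+1}$. There $G-l_{i+1}\ge\nu_1h_{i+1}^2/4$. The same bound holds for $G-l_i$ wherever $l_i$ has positive weight, because then $|v-v_i|\ge h_i/2$. Outside $D_0$, we have $\gamma=0$ and, by convexity, $\underline G\ge\nu_1h_0^2/4$. Consequently,

$$\underline G(v)-\gamma(v)\ge\nu_1h_i^2/4,\qquad\forall v\notin D_i, \tag{11}$$

while $\gamma(v_*)=\lim_i l_i(v_*)=G(v_*)$. Thus Lemma 5 applies. Note also that, outside $D_i$, the function $\gamma$ depends only on $v_1,\dots,v_i$.

Given a feasible iterative method, choose $v_{k+1}$ so that $D_{k+1}$ misses the $v$-component of $x_k$. This determines the answer at $x_k$, and hence $x_{k+1}$. Since $|v_*-v_{k+1}|\le h_{k+1}/2$, we obtain $\|x_k-x_*\|\ge h_{k+1}/2$ for all $k$. This is the first assertion.

For the second, choose the signs independently and uniformly, and fix the algorithm's random choices. Regard its output as an additional, $(N+1)$st, evaluation point. Let $J_k$ be the least $i$ such that $D_i$ misses the $v$-components of the first $k$ points, with $J_0=0$.

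The centers $v_1,\dots,v_{J_k}$ determine the first $k$ answers and the next point. They also determine the value of $J_k$, so the remaining signs are still independent and uniform. The next $v$-component thus lies in $D_{J_k+l}$ with conditional probability at most $2^{-l}$. It follows that $\mathbb E(J_{k+1}-J_k)\le2$.

By Markov's inequality, the $v$-component of the output misses $D_{6(N+1)}$ with probability at least $2/3$. In that event, (10) and (11) bound its residual below by a fixed multiple of $(c_0q)^{12(N+1)}$. Success with probability $1/2$ therefore requires $N=\Omega(\log(1/\varepsilon))$. □

### 3.1 Proof of Theorem 2

*Proof* We begin with the upper bounds. By Lemma 3, it suffices to verify (8). If the boundary is smooth and $j<n-1$, choose $\kappa_1$ and $\mu$ with $\kappa L<\kappa_1L<\mu<\nu_{j+1}$. Otherwise, take $\kappa_1=2\kappa$.

Near $\bar x$, the boundary of $C$ is a Lipschitz graph over a hyperplane. If test (a) fails, all witnesses lie within $\kappa_1\delta=O(h^2)$ of this graph. Thus (8) holds for the projection onto the hyperplane. This gives the upper bound in (i), and in (ii) when $j=n-1$.

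Suppose that $F$ has convex graph, $j<n-1$, and test (b) fails. With $\Pi$ as in Lemma 2, inequality (6) gives

$$(\mu-\kappa_1L)\|\Delta\|^2\le\nu_{j+1}\|\Pi\Delta\|^2+8\kappa_1\delta.$$

This is (8) with rank $j$, and the upper bound in (ii) follows.

If $F\equiv\{0\}$, we may also take for $\Pi$ the projection onto $\ker f'(x_*)$, which has rank $n-m$. Metric regularity and homogeneity yield

$$\|\Delta-\Pi\Delta\|\le\kappa\|f'(x_*)\Delta\|\le\kappa(2\delta+2rL\|\Delta\|). \tag{12}$$

For $4r\kappa L\le1$, this implies (8). Using the smaller of the two ranks gives the upper bound in (iii).

The lower bound in (iii) follows from Lemmas 4 and 6 when $j\ge1$, and from Lemma 7 when $j=0$. For (ii), take the same problems with a single equation, append $m-1$ zero components to $f$, and put $F\equiv\{0\}\times\mathbb R^{m-1}$. This mapping has convex graph, and neither the residual nor the regularity constant changes.

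It remains to prove the lower bound in (i), where no smoothness is assumed. Take orthonormal coordinates $x=(v,t)\in\mathbb R^{n-1}\times\mathbb R$ centered at $\bar x$, with the positive $t$-axis meeting the interior of $C$. The convex function $g(v):=\inf\{t:(v,t)\in C\}$ is finite and Lipschitz near $0$, and $g(0)=0$. Let $\underline g$ be the supremum of its affine supports at the points of a small ball $B_{h_0}[0]$. Then $\underline g$ is Lipschitz and $\underline g\le g$, with equality on that ball. Define

$$F(x):=\{\kappa^{-1}(t-\underline g(v))\}\times\mathbb R^{m-1},\qquad f(x):=\kappa^{-1}\phi(v)e_1.$$

For small $\omega$, the derivative $f'$ is $L$-Lipschitz. On $C$ we have $R(x)\ge\phi(v)/\kappa$, and the only solution is $x_*=(v_*,g(v_*))$. It lies in $B_r(\bar x)$ for small $h_0$.

Since $\phi$ and $\nabla\phi$ vanish at $v_*$, we have $L_{f+F}(x_*,\cdot)=F$. Varying $t$ alone shows that this mapping is globally metrically regular with constant $\kappa$. Lemma 4 with $p=n-1$ completes the proof. □

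### 3.2 Proof of Theorem 3

*Proof* Item (ii) follows from Lemma 7 if $q\le1$, and from Lemmas 4(ii) and 6 if $q>1$.

For (i), choose $0<\mu<\nu_1$ and $\kappa<\kappa_1<\kappa_2$ such that $2\kappa_2L/(\mu+\kappa_2L)\le\tau^2$. Take $\beta$ from Lemma 2 with $j=0$, and put

$$\beta_r(y):=\max\Big\{\beta(y),\ \frac\mu2\big(\|y-\bar x\|^2-r^2\big)\Big\},\qquad V:=B_{3r}[\bar x].$$

The selection rule is

$$y_k:=\operatorname*{argmin}\Big\{\beta_r(y)+\frac{\kappa_2L}2\|y-x_k\|^2:\ y\in V,\ \ 0\in L_{f+F}(x_k,y)\Big\}. \tag{13}$$

Fix $\Lambda\in(1,\kappa_2/\kappa_1)$. Since $\|\nabla\beta(\bar x)\|=1$, there is a closed ball $W$ about $\bar x$, independent of $r$, with the following properties. On $W$, the function $\beta_r$ is $\mu$-strongly convex, and both $\beta_r$ and $\beta_r+\frac12\kappa_2L\|\cdot-x\|^2$ are $\Lambda$-Lipschitz for every $x\in W$. For small $r$, we also have $V\subset W$ and $\{y\in W:\beta_r(y)\le0\}=C\cap B_r[\bar x]$.

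Let $\hat x$ minimize $\beta_r$ over the compact set of zeros of $f+F$ in $V$. This set contains $x_*$, so $\beta_r(\hat x)\le0$. Thus $\hat x$ solves (1) and $\|\bar x-\hat x\|\le r$. Since $\beta_r>0$ on $W\setminus V$, the point $\hat x$ also minimizes $\beta_r$ over the zeros in $W$.

Assume inductively that $x:=x_k$ satisfies $\|x-\hat x\|\le r$. Let $y$ minimize over $V$ the function

$$\Psi(u):=\beta_r(u)+\kappa_2R_x(u)+\frac{\kappa_2L}2\|u-x\|^2.$$

It is lower semicontinuous and $(\mu+\kappa_2L)$-strongly convex on $W$. By (4),

$$\Psi(y)+\frac{\mu+\kappa_2L}2\|y-\hat x\|^2\le\Psi(\hat x)\le\beta_r(\hat x)+\kappa_2L\|x-\hat x\|^2. \tag{14}$$

In particular, $R_x(y)$ and $R(y)$ are bounded by a fixed multiple of $r$. For small $r$, both parts of Lemma 1 apply at $y$ and produce points of $W$.

Lemma 1(ii) gives a zero $y'$ of $f+F$ with $\|y'-y\|\le\kappa_1R(y)$. Using (4) again,

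$$\Psi(y)\ge\beta_r(y)+\kappa_2R(y)\ge\beta_r(y')\ge\beta_r(\hat x).$$

Together with (14), this yields $\|y-\hat x\|\le\tau\|x-\hat x\|$. Hence $y$ is interior to $V$, and by convexity it minimizes $\Psi$ over $W$.

Lemma 1(i) gives $y''$ with $R_x(y'')=0$ and $\|y''-y\|\le\kappa_1R_x(y)$. Therefore

$$\Psi(y)\le\Psi(y'')\le\Psi(y)-(\kappa_2-\Lambda\kappa_1)R_x(y),$$

so $R_x(y)=0$. It follows that $y$ is the unique solution $y_k$ of (13).

Finally, (5) with $z=\hat x$ and the bound $\|y_k-x_k\|\le(1+\tau)\|x_k-\hat x\|$ give (7). The factor in (7) is uniformly less than $1$, which completes the induction. □

## 4 Application

We first treat two classes of sets whose boundaries need not be smooth at the starting point.

**Proposition 1** *Let $m<n$ and let $r>0$ be sufficiently small.*

*(i) If $C$ is a polyhedron with nonempty interior and $\bar x\in\partial C$, then $N_{\rm conv}(\varepsilon)=\Theta(\varepsilon^{-(n-1)/2})$ and $N_{\rm eq}(\varepsilon)=\Theta(\varepsilon^{-(n-m)/2})$.*

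*(ii) If $C$ has dimension $\ell$ with $1\le\ell<n$, and $\bar x\in C$, then $N_{\rm all}(\varepsilon)$ and $N_{\rm conv}(\varepsilon)$ are $\Theta(\varepsilon^{-\ell/2})$, while $N_{\rm eq}(\varepsilon)=\Theta(\varepsilon^{-\min\{\ell,n-m\}/2})$.*

*Proof* The upper bounds in (i) follow from Theorem 2(i) and from (12), which does not use smoothness. For the lower bounds, apply Theorem 2 in a smaller ball contained in $B_r(\bar x)$ and centered in the relative interior of a facet. There $j=n-1$.

In (ii), inequality (8) holds for the projection onto the subspace parallel to $C$. Lemma 3 and (12) give the upper bounds. For the lower bounds, place the origin at a relative interior point in $B_r(\bar x)$, with $C\subset\mathbb R^\ell\times\{0\}$. Put $p=\min\{\ell,n-m\}$. Let $v$ be the first $p$ coordinates, $z$ the next $m-1$, and $t$ the last one.

For small $\omega$ and $h_0$, the function $f(x)=\kappa^{-1}(t+\phi(v),z)$ is admissible with $F\equiv\{0\}$, as in Lemma 5. Since $t=0$ on $C$, Lemma 4 applies. The bounds for $N_{\rm conv}$ and $N_{\rm all}$ follow by using one equation and $F\equiv\{0\}\times\mathbb R^{m-1}$. □

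In the following examples, $F\equiv\{0\}$, $m<n$, and $r$ is small.

**Example 1** Let $C$ be a ball of radius $s$ and $\bar x\in\partial C$. All curvatures equal $1/s$. Thus $N_{\rm eq}(\varepsilon)$ has order $\log(1/\varepsilon)$ if $\kappa Ls<1$, and order $\varepsilon^{-(n-m)/2}$ if $\kappa Ls>1$.

**Example 2** Let $C$ be the Lorentz cone in $\mathbb R^n$, $n\ge3$, and let $\bar x\ne0$ be a boundary point. One curvature is zero and the others equal $1/\|\bar x\|$. The complexity has order $\varepsilon^{-1/2}$ if $\kappa L\|\bar x\|<1$, and order $\varepsilon^{-(n-m)/2}$ if $\kappa L\|\bar x\|>1$.

**Example 3** Let $C$ be the cone of positive semidefinite $s\times s$ matrices, $s\ge2$, with the Frobenius norm, so that $n=s(s+1)/2$. Let $\bar x$ have rank $s-1$, with positive eigenvalues $\lambda_i\ne1/(\kappa L)$. The Schur complement formula shows that the curvatures are the numbers $1/\lambda_i$, together with $s(s-1)/2$ zeros. Hence $N_{\rm eq}(\varepsilon)=\Theta(\varepsilon^{-p/2})$, where

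$$p=\min\Big\{n-m,\ \frac{s(s-1)}2+\#\{i:\kappa L\lambda_i>1\}\Big\}.$$

## 5 Conclusions

Under metric regularity alone, the quadratically convergent sequence of [4] exists, but in general no algorithm can find it. For sets with interior, the worst-case cost of solving (1) near the boundary is of order $\varepsilon^{-(n-1)/2}$. For smooth boundaries and mappings with convex graph, the exponent counts the principal curvatures below $\kappa L$. The obstruction is a tangential contact between $C$ and the zero set of $f+F$, which the regularity hypothesis does not exclude.

We have not determined the complexity when a curvature equals $\kappa L$, nor the optimal dependence of the constants on the dimension. Our hard problems are not variational inequalities, so they give no lower bound for the subclass in which $F$ is a normal cone mapping.
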